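# The Attainable Accuracy of Truncated Diagonalization Algorithms for Asymmetric Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diagonalization algorithms for asymmetric traffic equilibria are commonly run with only a few Frank-Wolfe steps per subproblem. We determine how accurate they can become. The subproblems are assumed smooth and strongly convex, and the relative strength $\varepsilon$ of the link interactions, in the spectral norm, is assumed sufficiently small. With $K$ steps per subproblem, and on any compact convex set, the error falls at the Frank-Wolfe rate, apart from a geometrically vanishing term, until it is of order $e^{-c/\varepsilon}/K$. The dimension does not enter this bound. For affine costs it is tight up to constants, including the one in the exponent. We construct networks of parallel links on which every strategy using at most $K$ exact Frank-Wolfe steps per subproblem, started from any all-or-nothing flow, keeps an error of order at least $e^{-7/\varepsilon}/K$ forever. Thus Sheffi's streamlined algorithm, and the Frank-Wolfe method with line searches on the variational inequality, can fail under arbitrarily weak interactions. For nondegenerate equilibria on polytopes we prove exact convergence when $\varepsilon$ is below a threshold that depends only logarithmically on the geometry.

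**Keywords:** *Traffic Assignment, Variational Inequalities, Partial Linearization, Frank-Wolfe Algorithm*

## 1 Introduction

When the links of a traffic network interact asymmetrically, the user equilibrium solves a variational inequality whose cost mapping is not a gradient. The classical remedy is *diagonalization*: the interactions are frozen at the current flow, the resulting separable problem is solved, and the process is repeated. It converges if the interactions are weak [2, 4]. Solving each subproblem accurately is expensive, however. The *streamlined* algorithm of Sheffi [14] therefore takes one Frank-Wolfe step per subproblem, and Mahmassani and Mouskos [10] take a small number.

Patriksson [12] identifies these methods as truncated partial linearization algorithms. For problems with an objective function, and with a line search on that function, he proves that any positive number of inner steps gives convergence [12, Theorem 3.3]. He gives no such theorem for asymmetric costs. His concluding section asks about the effects of truncation strategies, and about the convergence of methods that use line searches on the variational inequality. A recent textbook states that the one-step method converges for strictly monotone costs [1].

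Let $\varepsilon$ denote the strength of the interactions, defined in Section 2 so that exact diagonalization contracts by the factor $\varepsilon$. For smooth, strongly convex subproblems and sufficiently small $\varepsilon$, we prove the following.

1. With at least $K$ inner steps, the error obeys a bound of the usual Frank-Wolfe type down to a level of order $e^{-c/\varepsilon}/K$. The costs may be nonlinear, and $c$ depends only on a sufficient-decrease constant of the line search (Theorem 4.1).
2. On a polytope with a nondegenerate equilibrium, the iterates converge exactly if this level is below an explicit measure of nondegeneracy (Theorem 4.2).
3. With at most $K$ inner steps and exact line searches, an error of order $e^{-7/\varepsilon}/K$ can persist forever, even with strongly monotone affine costs (Theorem 5.1).

So no bounded truncation is safe on all networks, however weak the interactions. The error it causes is nevertheless smaller than every power of $\varepsilon$.

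Hammond [6] observed that the Frank-Wolfe method with a line search on the variational inequality can cycle when the asymmetry is large. For unconstrained affine problems, steepest descent with this line search converges under a dimension-free bound on the asymmetry [7]. Theorem 5.1 shows that the Frank-Wolfe method admits no such bound.

The closest positive result that we know of is due to Gidel, Jebara and Lacoste-Julien [5]. For interior saddle points, they prove linear convergence of a Frank-Wolfe method when the coupling is at most of order $\delta/D$. Here $\delta$ is the distance from the solution to the boundary and $D$ is the diameter. Theorem 4.2 allows the order $1/\log(2D/\delta)$, and for exact line searches this order is best possible.

Hough [9] and Harks [8] prove convergence and rates for *prescribed* vanishing step lengths, and in [13] the inner Frank-Wolfe loops are run to a controlled accuracy. Those results do not cover a bounded number of line search steps.

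Our upper bound combines a defect estimate of the kind used in Young integration [15] with dyadic chaining, as in the Rademacher-Menshov theorem [16]. Feischl [3] obtains a related substitute for energy descent in nonsymmetric Galerkin methods. The counterexample uses a variant of the classical matrix that has small norm but a large triangular part. This effect was exploited for SOR by Oswald [11].

Section 2 states the model and the algorithm. Section 3 proves the main estimate, and Section 4 derives the error bound and the convergence theorem from it. Section 5 gives the counterexample, and Section 6 lists what remains open.

## 2 The model and the truncated algorithm

### 2.1 The equilibrium problem

Let $X\subset\mathbb R^n$ be compact and convex, with Euclidean diameter $D>0$. In traffic assignment $X$ is the set of feasible link flows and $F$ is the vector of link costs. The problem is

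**[VIP]** find $x^*\in X$ such that $F(x^*)^{\mathrm T}(x-x^*)\ge0$ for all $x\in X$.

A partial linearization algorithm replaces [VIP] at the point $y$ by the minimization of a function $T(\cdot,y)$ over $X$. Its gradient in the first argument satisfies $\nabla T(y,y)=F(y)$. In diagonalization, component $a$ of $\nabla T(x,y)$ is the cost of link $a$ when its own flow is $x_a$ and the other flows are given by $y$. We assume the following.

**(A1)** For each $y\in X$, the function $T(\cdot,y)$ is $\mu$-strongly convex on $X$ and has an $L$-Lipschitz gradient.

**(A2)** For some $\varepsilon\in(0,1)$, $\ \|\nabla T(x,y)-\nabla T(x,y')\|\le\varepsilon\mu\|y-y'\|$ for all $x,y,y'\in X$.

Condition (A2) is a contraction condition of Dafermos type [2]. It makes the minimizer of $T(\cdot,y)$ an $\varepsilon$-Lipschitz function of $y$. The mapping $F$ is $(1-\varepsilon)\mu$-strongly monotone and $(L+\varepsilon\mu)$-Lipschitz, so $x^*$ exists and is unique.

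Since $x^*$ minimizes $T(\cdot,x^*)$, we measure the error by
$$H(x)=T(x,x^*)-T(x^*,x^*)\ \ge\ \tfrac{\mu}{2}\|x-x^*\|^2 .$$
For separable costs this is the excess of the Beckmann objective over its minimum.

Integrating (A2) along a segment gives
$$|T(x,y)-T(x',y)-T(x,y')+T(x',y')|\le\varepsilon\mu\|x-x'\|\,\|y-y'\|. \tag{2.1}$$
In particular, $E(x,y)=T(x,y)-T(x^*,y)$ satisfies
$$|E(x,y)-H(x)|\le\varepsilon\mu\|x-x^*\|\,\|y-x^*\|\le\varepsilon\,[H(x)+H(y)]. \tag{2.2}$$

### 2.2 The algorithm

Iteration $l$ consists of $K_l\ge1$ Frank-Wolfe steps. The numbers $K_l$ may be chosen adaptively.

**[TPL]** Set $z=x^{(l)}$ and repeat $K_l$ times:
$$v\in\arg\min_{w\in X}\nabla T(z,x^{(l)})^{\mathrm T}w,\qquad g=\nabla T(z,x^{(l)})^{\mathrm T}(z-v),\qquad z\leftarrow z+\alpha(v-z).$$
The final point is $x^{(l+1)}$.

A point $z$ from which a step is taken is an *inner point*, and $g$ is its *gap*. By convexity,
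$$g\ge T(z,x^{(l)})-\min_X T(\cdot,x^{(l)})\ge E(z,x^{(l)}).$$
We require that, for a constant $\gamma\in(0,\frac12]$ and with $\Lambda=LD^2/\gamma$, every step length $\alpha\in[0,1]$ satisfies
$$T(z,x^{(l)})-T(z+\alpha(v-z),x^{(l)})\ge\gamma\alpha g,\qquad \alpha\ge\min\{1,g/\Lambda\}. \tag{2.3}$$

**Lemma 2.1** *Condition (2.3) holds*

(a) *with $\gamma=\frac12$ for the step $\min\{1,g/(L\|v-z\|^2)\}$, and for an exact line search when $T(\cdot,y)$ is quadratic;*

(b) *with $\gamma=\frac12\sqrt{\mu/L}$ for an exact line search in general;*

(c) *with $\gamma=\frac13\sqrt{\mu/L}$ when $K_l\equiv1$, $\varepsilon\le\frac1{10}$, and the new point solves the variational inequality for $F$ on the segment $[z,v]$.*

**Proof** Part (a) follows by minimizing a quadratic in $\alpha$.

For (b) and (c), let $d=v-z$. Let $-f(s)$ be the product of $d$ with $\nabla T(z+sd,x^{(l)})$ in case (b), and with $F(z+sd)$ in case (c). Then $f(0)=g$ and $f(\alpha)\ge0$. The function $f$ decreases at a rate between $\mu'\|d\|^2$ and $L'\|d\|^2$, where $(\mu',L')$ equals $(\mu,L)$ in case (b) and $((1-\varepsilon)\mu,L+\varepsilon\mu)$ in case (c). Hence $\alpha\ge\min\{1,g/(L'\|d\|^2)\}$.

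Put $I=\int_0^\alpha f$, so that $I\ge\mu'\|d\|^2\alpha^2/2$. If $\alpha\le g/(L'\|d\|^2)$, then $I\ge\alpha g/2$. Otherwise $I\ge g^2/(2L'\|d\|^2)$, and we take the geometric mean of the two lower bounds. In both cases $I\ge\frac12\alpha g\sqrt{\mu'/L'}$.

The decrease of $T$ equals $I$ in case (b). In case (c) it is at least $I-\varepsilon\mu\|d\|^2\alpha^2/2\ge\frac89I$. □

After its first step, a subproblem is solved to within $\Lambda$ in objective value. Indeed, either $g<\Lambda$, or $\alpha=1$ and the remaining error is at most $LD^2/2$. By (2.2),
$$H(x^{(l)})\le\Lambda+\varepsilon\mu D^2\le2\Lambda\qquad(l\ge1). \tag{2.4}$$
Each further step reduces the subproblem error $e$ by at least $\gamma e^2/\Lambda$, so the final error is at most $\Lambda/(\gamma K_l)$. This gives the standard estimate
$$\|x^{(l+1)}-x^*\|\le\varepsilon\|x^{(l)}-x^*\|+\sqrt{2\Lambda/(\mu\gamma K_l)}. \tag{2.5}$$
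It proves convergence when $K_l\to\infty$. For small $K_l$ it says nothing, even as $\varepsilon\to0$.

## 3 Descent over exponentially many iterations

Each iteration decreases its own objective, by the amount
$$\Delta_l=T(x^{(l)},x^{(l)})-T(x^{(l+1)},x^{(l)})\ge0.$$
For separable costs these decreases telescope. We show that they nearly telescope over a stretch of length exponential in $1/\varepsilon$.

The *duration* $\tau_l$ of iteration $l$ is the sum of its step lengths. We also use the generalized gap function of [12, Section 5.3],
$$G(y)=T(y,y)-\min_{x\in X}T(x,y).$$

**Theorem 3.1** *Assume (A1), (A2) and (2.3), and let $m\ge0$ be an integer with $(m+1)\varepsilon\le\gamma/2000$. Let $x_0,\dots,x_N$ be consecutive iterates of [TPL], renumbered from zero. Suppose that, for some $\tau>0$, the durations $\tau_0,\dots,\tau_{N-2}$ are at least $\tau$ and have sum at most $2^m\tau$. Then*
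$$\sum_{i<j}\Delta_i+T(x_j,x_0)-\min_X T(\cdot,x_0)\le\tfrac32\,G(x_0),\qquad 0\le j\le N. \tag{3.1}$$

**Proof** Dividing $T$ by $\mu$, we may take $\mu=1$. Put
$$W=\sum_{i<N}\Delta_i,\qquad d_i=\|x_{i+1}-x_i\|,\qquad \rho=\operatorname{diam}\{x_0,\dots,x_N\}.$$
For $i\le j$ define the defect
$$A(i,j)=\sum_{k=i}^{j-1}\Delta_k-[T(x_i,x_i)-T(x_j,x_i)].$$
Then $A(i,i)=A(i,i+1)=0$, and (2.1) gives
$$A(i,j)\le A(i,k)+A(k,j)+\varepsilon\|x_k-x_i\|\,\|x_j-x_k\|,\qquad i\le k\le j. \tag{3.2}$$
The left side of (3.1) equals $G(x_0)+A(0,j)$. It therefore suffices to show that $A^*=\max_jA(0,j)$ is at most $G(x_0)/2$.

*Step 1: a small gap limits all later movement.* Let $z$ be an inner point of iteration $i$ with the smallest gap, and call that gap $g_i$. By (2.3),
$$\tau_ig_i\le\Delta_i/\gamma .$$
For $j>i$ put $\sigma_{ij}=\tau_i+\dots+\tau_{j-1}$. Every later step moves towards a point of $X$. Hence $x_j=z+\lambda(w-z)$ for some $w\in X$ and $0\le\lambda\le\sigma_{ij}$.

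Strong convexity, the inequality $T(z,x_i)\ge T(x_{i+1},x_i)$, and (2.1) now give
$$\begin{aligned}\tfrac12\|x_j-z\|^2&\le\sigma_{ij}g_i+T(x_j,x_i)-T(x_{i+1},x_i)\\&\le\sigma_{ij}g_i+A(i+1,j)+\varepsilon d_i\|x_j-x_{i+1}\|.\end{aligned}$$
Adding the same inequality for $j=i+1$, we obtain
$$\tfrac14\|x_j-x_{i+1}\|^2\le2\sigma_{ij}g_i+A(i+1,j)+\varepsilon d_i\|x_j-x_{i+1}\|. \tag{3.3}$$

*Step 2: movement bounds the defects.* Represent the iterations $0,\dots,N-2$ by consecutive half-open intervals $I_i$ of lengths $\tau_i$, starting at $0$. Let $g(s)=g_i$ for $s\in I_i$. Consider the dyadic subintervals $Q$ of $[0,2^m\tau)$ on the $m+1$ levels of lengths $\tau,2\tau,\dots,2^m\tau$.

Call $Q$ *occupied* if it contains some $I_i$. If it contains exactly $I_p,\dots,I_{q-1}$, put
$$r_Q=\operatorname{diam}\{x_p,\dots,x_q\},\qquad a_Q=\max_{p\le i\le j\le q}A(i,j).$$
For unoccupied $Q$ put $r_Q=a_Q=0$. Let $S$ be the sum of $r_Q^2$ over all $Q$ on all levels.

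Let $Q'$ and $Q''$ be adjacent intervals on one level. Among the iterations contained in their union, at most one lies in neither of them. If $I_i,\dots,I_{j-1}\subset Q'\cup Q''$, two applications of (3.2) therefore give
$$A(i,j)\le a_{Q'}+a_{Q''}+2\varepsilon\operatorname{diam}\{x_i,\dots,x_j\}^2. \tag{3.4}$$
On the finest level $a_Q=0$. Applying (3.4) to the two halves of each $Q$, we get the first of the bounds
$$\sum_{Q\text{ on any one level}}a_Q\le2\varepsilon S,\qquad\sum_{i\le N-2}d_i^2\le S. \tag{3.5}$$
For the second, assign to $I_i$ the smallest $Q$ containing it. This map is injective, since $I_i$ either equals a finest interval or meets both halves of its $Q$.

*Step 3: the movement on one level.* Fix a level, with intervals of length $\ell$. Its first interval has $r_Q\le\rho$. Let $Q$ be any other occupied interval, containing $I_p,\dots,I_{q-1}$, and let $Q^-$ be its left neighbour.

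Among the iterations that meet $Q^-$, choose $i$ with $g_i$ smallest. Then $i<p$ and $\ell g_i\le\int_{Q^-}g$. Moreover $I_{i+1},\dots,I_{q-1}$ lie in $Q^-\cup Q$, so $\sigma_{ij}\le\tau_i+2\ell$ for $i<j\le q$.

Let $r=\max_{i<j\le q}\|x_j-x_{i+1}\|$. By (3.3) and (3.4),
$$\tfrac14r^2\le\frac{2\Delta_i}{\gamma}+4\int_{Q^-}g+a_{Q^-}+a_Q+8\varepsilon r^2+\tfrac{\varepsilon}{2}(d_i^2+r^2).$$
Since $r_Q\le2r$ and $\varepsilon\le1/68$,
$$r_Q^2\le32\Big[\frac{2\Delta_i}{\gamma}+4\int_{Q^-}g+a_{Q^-}+a_Q+\tfrac{\varepsilon}{2}d_i^2\Big].$$
The right endpoint of $I_i$ lies in $Q^-\cup Q$, so each $i$ is chosen at most twice on this level. Also $\int g\le W/\gamma$. Summing with the help of (3.5), and then summing over the levels, we find
$$S\le(m+1)\big(\rho^2+256\,W/\gamma+160\,\varepsilon S\big). \tag{3.6}$$

*Step 4: conclusion.* By (3.5), $A(0,j)\le2\varepsilon S$ for $j<N$. One more use of (3.2) gives $A^*\le2\varepsilon S+\varepsilon\rho^2$. Since $(m+1)\varepsilon\le\gamma/2000\le1/4000$, inequality (3.6) yields
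$$A^*\le0.27\,W+0.001\,\rho^2 .$$

The left side of (3.1) is at most $G(x_0)+A^*$. Taking $j=N$ gives $W\le G(x_0)+A^*$. By strong convexity, every $x_j$ lies within $\sqrt{2(G(x_0)+A^*)}$ of the minimizer of $T(\cdot,x_0)$, so $\rho^2\le8(G(x_0)+A^*)$. Hence $A^*\le\frac13(G(x_0)+A^*)$, as required. □

## 4 Accuracy and convergence

Throughout this section we assume (A1), (A2), (2.3) and
$$\varepsilon\le\gamma/2000,\qquad K_l\ge K\ \text{ for all }l. \tag{4.1}$$
We put
$$m=\Big\lfloor\frac{\gamma}{2000\,\varepsilon}\Big\rfloor-1,\qquad \bar H=\frac{256\,LD^2}{\gamma^2K}\;2^{-\gamma/(2000\varepsilon)}.$$
Note that $\bar H\ge64\Lambda2^{-m}/(\gamma K)$.

### 4.1 The error bound

**Lemma 4.1** *Let $B>0$, $H(x^{(l)})\le B$ and $0<\bar g\le\Lambda$. Suppose that in every iteration $i\ge l$, each inner point $z$ with $E(z,x^{(i)})>B/4$ has gap at least $\bar g$. Suppose also that*
$$\nu:=\frac{2B\Lambda}{\gamma K\bar g^2}\le2^m .$$
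*Then there is an $l'$ with $l<l'\le l+1+\nu$ such that $H(x^{(l')})\le B/2$, and $H(x^{(j)})\le2B$ for $l\le j\le l'$.*

**Proof** Renumber so that $x_0=x^{(l)}$. Call iteration $i$ *successful* if $E(x_{i+1},x_i)\le B/4$. In an unsuccessful iteration all gaps are at least $\bar g$. By (2.3), it then satisfies $\tau_i\ge\tau:=K\bar g/\Lambda$ and $\Delta_i\ge\gamma\bar g\tau_i$.

Let $N\ge1$ be the least index for which iteration $N-1$ is successful or $\tau_0+\dots+\tau_{N-1}>\nu\tau$. Then $N\le1+\nu$, and Theorem 3.1 applies.

By (2.2), $G(x_0)\le(1+3\varepsilon)B$. Thus (3.1) bounds both $\sum_{i<N}\Delta_i$ and $E(x_j,x_0)$ by $1.6B$. By (2.2) again, $H(x_j)\le2B$ for $j\le N$.

If iteration $N-1$ were unsuccessful, we would have $\sum_{i<N}\Delta_i>\gamma\bar g\nu\tau=2B$, a contradiction. So it is successful, and (2.2) gives $(1-\varepsilon)H(x_N)\le B/4+2\varepsilon B$. Hence $H(x_N)\le B/2$. □

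**Theorem 4.1** *Under (A1), (A2), (2.3) and (4.1), for every starting point and every $l\ge1$,*
$$H(x^{(l)})\le\max\Big\{\frac{16\,LD^2}{\gamma}\,2^{-l/2},\ \ \frac{128\,LD^2}{\gamma^2Kl},\ \ \bar H\Big\}.$$

**Proof** Put $P=32\Lambda/(\gamma K)$. The gap of an inner point is at least $E$. Hence Lemma 4.1 applies with $\bar g=B/4$ and $\nu=P/B$ whenever $P2^{-m}\le B\le4\Lambda$.

Let $b=\max\{8\Lambda2^{-l/2},\,2P/l,\,P2^{-m}\}$. It suffices to show that $H(x^{(l)})\le2b$. By (2.4) we may assume $b\le2\Lambda$.

Choose $j\ge0$ with $2\Lambda\le2^jb<4\Lambda$. Starting from $x^{(1)}$, apply the lemma successively with $B=2^jb,\dots,2b$. This produces an iterate with error at most $b$ and index at most
$$1+j+P/b\le\log_2(8\Lambda/b)+P/b\le l .$$
Repeated application with $B=b$ keeps all later errors at most $2b$. □

By Lemma 2.1, the theorem covers truncated diagonalization, the streamlined algorithm, and the Frank-Wolfe method with line searches on the variational inequality.

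### 4.2 Exact convergence

Let $X^*$ be the set of minimizers of $F(x^*)^{\mathrm T}x$ over $X$. In traffic terms, these are the flows that use only routes which are shortest at equilibrium. We call the equilibrium *nondegenerate with radius* $\delta\in(0,D]$ if $X^*$ contains every point of its affine hull within distance $\delta$ of $x^*$.

**Theorem 4.2** *Assume (A1), (A2), (2.3) and (4.1). Let the equilibrium be nondegenerate with radius $\delta$, and let $\bar H\le\mu\delta^2$.*

(a) *If $X^*=X$, the convergence is linear. With $\nu=8LD^2/(\gamma^2K\mu\delta^2)$,*
$$H(x^{(l)})\le4\Lambda\,2^{-\lfloor(l-1)/(1+\nu)\rfloor}\qquad(l\ge1).$$

(b) *Let $X$ be a polytope, and suppose that $F(x^*)^{\mathrm T}(v-x^*)\ge\sigma>0$ for all vertices $v\notin X^*$. If also $\bar H\le\mu\sigma^2/(16L^2D^2)$, then $x^{(l)}\to x^*$.*

**Proof** Take $\mu=1$ and fix $0<B\le2\Lambda$. Consider an inner point $z$, with frozen point $y$, such that $E(z,y)>B/4$. The vector $p=\nabla T(z,y)$ satisfies
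$$p^{\mathrm T}(z-x^*)\ge B/4+\tfrac12\|z-x^*\|^2 .$$
Let $z'$ be the point of $X^*$ nearest to $z$. Since $\nabla T$ is bounded, there is a $\zeta(B)>0$ such that $\|z-z'\|\le\zeta(B)$ implies
$$p^{\mathrm T}(z'-x^*)\ge B/8+\tfrac12\|z'-x^*\|^2\ge\tfrac12\sqrt B\,\|z'-x^*\| .$$
In that case $z'\ne x^*$, and the projection $p_0$ of $p$ onto the subspace parallel to $X^*$ has norm at least $\sqrt B/2$. Testing with the feasible point $x^*-\delta p_0/\|p_0\|$ shows that the gap of $z$ is at least $\bar g=\delta\sqrt B/2$.

This $\bar g$ is at most $\Lambda$. The corresponding $\nu=8\Lambda/(\gamma K\delta^2)$ does not depend on $B$, and $\nu\le2^m$ because $\bar H\le\delta^2$.

In case (a) we have $z'=z$. Applying Lemma 4.1 with $B=2\Lambda,\Lambda,\Lambda/2,\dots$ proves the claim.

In case (b), Theorem 4.1 gives $H(x^{(l)})\le\bar H$ for all large $l$. The inner points then satisfy $E(z,x^{(l)})\le E(x^{(l)},x^{(l)})$, and so $H(z)\le2\bar H$ by (2.2). Therefore
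$$\|\nabla T(z,x^{(l)})-F(x^*)\|\le3L\sqrt{\bar H}<\sigma/D .$$
No vertex outside $X^*$ can then solve the linear subproblem. From this time on $v\in X^*$, and each step multiplies the distance to $X^*$ by at most $1-\alpha$.

If the step lengths have a finite sum, the gaps tend to zero by (2.3). Then $\limsup E(x^{(l+1)},x^{(l)})\le0$, and (2.2) gives $H(x^{(l)})\to0$.

Otherwise the distance from the inner points to $X^*$ tends to zero. For each fixed $B\le2\Lambda$, the gap hypothesis of Lemma 4.1 then holds from some iteration on. Consequently, if $H(x^{(l)})\le B$ infinitely often, then $H(x^{(l)})\le B/2$ infinitely often and $\limsup H(x^{(l)})\le2B$. Induction from $B=2\Lambda$ completes the proof. □

## 5 Networks on which bounded truncation fails

### 5.1 The example

**Theorem 5.1** *Let $0<\varepsilon\le10^{-4}$ and $K\ge1$. There is a network of $n=O(Ke^{8/\varepsilon}\log 2K)$ parallel links, with unit demand and positive affine costs, that has the following properties.*

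(a) *The cost Jacobian is the identity plus a skew-symmetric matrix of norm at most $\varepsilon$. Diagonalization thus satisfies (A1) and (A2) with $\mu=L=1$.*

(b) *Let diagonalization be run as in [TPL], with exact line searches and any numbers $1\le K_l\le K$. Let it start at, or sufficiently near, any all-or-nothing flow. Then every shortest route computed is unique, and*
$$H(x^{(l)})\ge\frac{e^{-7/\varepsilon}}{4000\,K}\qquad\text{for all }l .$$

Put $\beta=\varepsilon/10\le10^{-5}$. Let $J$ be the least integer with $\beta\sum_{j=1}^J1/(K+j)\ge0.7$. Put $s_j=1/(K+j)$ for $1\le j\le J$, and $s_j=0$ otherwise. Then
$$0.7\le\beta\sum_js_j\le0.71,\qquad100K\le J\le2Ke^{7/\varepsilon}. \tag{5.1}$$
Put $q_*=1/(401J)$ and $\eta=10^{-4}\beta q_*/K^2$. Let $n$ be the least even integer with $n\ge(8/q_*)\ln(2/\eta)$, so that $n=O(J\log J)$.

The links are indexed modulo $n$, and their costs are
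$$F_a(x)=1+x_a+\beta(Sx)_a,\qquad(Sx)_a=\sum_{j=1}^Js_j\,(x_{a+j}-x_{a-j}).$$
The equilibrium is the uniform flow, and $H(x)=\frac12(\|x\|^2-1/n)$.

The matrix $S$ is skew-symmetric and circulant, with eigenvalues of the form $2\mathrm i\sum_js_j\sin j\theta$. For $0<\theta\le\pi$, the terms with $j\le1/\theta$ contribute at most $1$ to the sine sum. By Abel summation, the remaining terms contribute at most $\theta/\sin(\theta/2)\le\pi$ in absolute value. Hence $\|S\|<9$, which proves (a).

Flow on a link makes the links ahead of it slightly cheaper, so the algorithm loads the links in cyclic order. The accumulated effect of the last $J$ loadings lengthens the steps enough to stop the flow from spreading out. We now prove this.

### 5.2 Proof of Theorem 5.1(b)

By symmetry we may start at $e_0+r$, where $e_0$ is the all-or-nothing flow on link $0$ and $\|r\|_1\le\eta/2$. We drop the constant $1$ from the costs.

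Number all Frank-Wolfe steps consecutively by $k=1,2,\dots$, and let $\alpha_k$ be their lengths. Define
$$Z_0=\xi_0=1,\qquad Z_k=\frac{Z_{k-1}}{1-\alpha_k},\qquad\xi_k=\alpha_kZ_k=Z_k-Z_{k-1},$$
with $\xi_k=0$ for $k<0$. Let $\hat z_k$ be the probability vector on $\mathbb Z$ with entries $\xi_a/Z_k$ for $a\le k$, and zero elsewhere. Suppose that each step $b\le k$ loads link $b\bmod n$. Then the flow $z_k$ after step $k$ is $\hat z_k$ folded modulo $n$, plus $r/Z_k$.

Put
$$q_k=\|\hat z_k\|^2,\qquad R_k=q_kZ_k,\qquad P_k=\beta\sum_js_j\xi_{k-j}.$$
Define $u_k$ by $\alpha_k=(q_{k-1}+u_k)/(1+q_{k-1})$, and let $V_k=u_kZ_{k-1}$. From $q_k=(1-\alpha_k)^2q_{k-1}+\alpha_k^2$ we obtain the identities
$$q_k=\frac{q_{k-1}+u_k^2}{1+q_{k-1}},\qquad\xi_k=R_k+V_k,\qquad R_k=R_{k-1}+u_k\xi_k. \tag{5.2}$$

We prove the following statements by induction on $k$.

1. If $k\ge1$, link $k\bmod n$ is the unique cheapest link in step $k$. Moreover $0<\alpha_k<1$ and $|u_k|\le2\beta/K$.
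2. $\xi_k\ge R_k/2$, $\ \max_{a\le k}\xi_a\le4R_k$, and $P_k\le0.9\,\xi_k$.
3. If $k\le100K$, then $|\xi_k-1|\le0.01$ and $|R_k-1|\le3\beta k/K$.
4. If $k\ge99K$, then $q_k\le1/(90K)$.
5. If $k>100K$, then $0\le V_k\le3R_{k-1}$ and $|V_k-P_k|\le5\beta R_{k-1}$.
6. $q_k\ge q_*$.

They hold for $k=0$. Assume them for all indices below $k$, and write $q=q_{k-1}$ and $R=R_{k-1}$. The frozen flow in step $k$ is $z_h$ for some $h\ge0$ with $k-K\le h<k$. If $k>100K$, statements 2 and 4 give $\alpha_b\le4q_b\le4/(90K)$ for $h<b<k$. Hence
$$Z_{k-1}\le1.05\,Z_h\qquad(k>100K). \tag{5.3}$$

*Step 1: unrolling the cycle.* Let $S$ act on sequences over $\mathbb Z$ by the same formula, and put $\hat c=\hat z_{k-1}+\beta S\hat z_h$. Represent the links by the integers in $(k-n/2,\,k+n/2]$.

All earlier steps satisfy $\alpha_b\ge q_b/2\ge q_*/2$. So the mass of $\hat z_h$, or of $\hat z_{k-1}$, at positions up to $k-n/2+J$ is at most
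$$(1-q_*/2)^{n/2-J-K}\le e^{-q_*n/8}\le\eta/2 .$$
Also, $\hat c$ vanishes beyond position $k+J$. The true subproblem costs $c_a$ and the true flow therefore satisfy
$$|c_a-\hat c_a|\le2\eta\ \text{ for every link }a,\qquad\|z_{k-1}-\hat z_{k-1}\|_1\le2\eta. \tag{5.4}$$

*Step 2: the cheapest link.* Put $U_a=\beta\sum_{b\le h}s_{a-b}\xi_b$. Then $0\le U_a\le\beta Z_h/K$ for all $a$, and $U_a\le P_a$ for $a\le k$.

For $a<k$ we have $\hat c_a\ge\xi_a/Z_{k-1}-U_a/Z_h$, and this is nonnegative:

- If $a<0$, both terms vanish.
- If $a\ge0$ and $k\le100K$, the first term is at least $0.99/(101K)>\beta/K$.
- If $k>100K$, use $U_a\le0.9\,\xi_a$ and (5.3).

For $a\ge k$ we have $\hat c_a=-U_a/Z_h\le0$, and this is nondecreasing in $a$. Furthermore,
$$\hat c_{k+1}-\hat c_k\ge\beta(s_{k-h}-s_{k-h+1})\frac{\xi_h}{Z_h}\ge\frac{\beta q_*}{12K^2}>4\eta .$$
By (5.4), link $k$ is the unique cheapest link.

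*Step 3: the step length.* Skew-symmetry gives $\hat z_h^{\mathrm T}S\hat z_h=0$. Hence $\hat c^{\mathrm T}(\hat z_{k-1}-e_k)=q+\hat u$, where
$$\hat u=\frac{U_k}{Z_h}-\sum_{h<a<k}\frac{\xi_aU_a}{Z_{k-1}Z_h}=\frac1{Z_{k-1}}\Big[U_k-\sum_{h<a<k}\frac{\xi_a}{Z_h}(U_a-U_k)\Big]. \tag{5.5}$$
The first expression shows that $|\hat u|\le\beta/K$.

By (5.4), the true gap is within $7\eta$ of $q+\hat u$, and $\|z_{k-1}-e_k\|^2$ is within $4\eta$ of $1+q$. Their quotient is the unconstrained minimizer in the line search. It therefore has the form $(q+u_k)/(1+q)$ with
$$|u_k-\hat u|\le20\eta. \tag{5.6}$$
In particular $|u_k|\le2\beta/K$. Steps 4 and 5 show that $R+V_k>0$. So the minimizer lies in $(0,1)$ and is the actual step, which gives statement 1.

*Step 4: the case $k\le100K$.* Here $Z_{k-1}\le101K$, so $|V_k|\le0.003$. Also $|R-1|\le0.003$. By (5.2), $\xi_k=(R+V_k)/(1-u_k)$ is within $0.01$ of $1$, and $|R_k-R|\le3\beta/K$. This is statement 3.

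Statement 2 follows, since $P_k\le0.71\cdot1.01$. Statement 4 follows from $q_k=R_k/Z_k\le1.003/(0.99k)$.

*Step 5: the case $k>100K$.* Any $K$ of the numbers $s_j$ sum to at most $1$, and all earlier $\xi_a$ are at most $4R$. Hence
$$0\le P_k-U_k\le4\beta R,\qquad0\le U_a-U_k\le4\beta R\quad(h<a<k).$$
In the second bound the differences of the $s_j$ telescope. By (5.3), (5.5), (5.6) and $Z_{k-1}\le R/q_*$, we get $|V_k-U_k|\le0.21\beta R$. Thus $|V_k-P_k|\le5\beta R$. Since $P_k\le2.84R$, we also have $V_k\le3R$.

For $b<k$, identity (5.2) gives $R_{b-1}\ge(1-8\beta/K)R_b$. Therefore $\xi_{k-j}\ge0.49R$ for $1\le j\le3K$, and
$$U_k\ge0.49\,\beta R\sum_{j=K}^{3K}s_j\ge0.24\,\beta R .$$
So $V_k\ge0$, which completes statement 5.

By (5.2), $R_k\ge R$ and $R_k\le\xi_k\le4R_k$. Also $\xi_k\ge P_k+0.99R\ge P_k/0.9$. This gives statement 2. Statement 4 follows from the first identity in (5.2), since $q$ and $|u_k|$ are both at most $1/(90K)$.

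*Step 6: the flow does not spread out.* By (5.2), the quantity $1/q_b$ grows by at most $1$ per step. If $1/q\le400J$, statement 6 follows at once.

Suppose instead that $1/q>400J$. Then $k>400J$, and $q_b\le1/(398J)$ for $k-2J\le b<k$. Statement 5 applies throughout this range. It gives $0\le u_b\le3q_{b-1}$, and hence
$$R_b\ge R_{b-1}\ge(1-12q_{b-1})R_b .$$
It follows that
$$\xi_b\ge R_b\ge(1-24/398)R\ge0.93R\qquad(k-2J\le b<k).$$
We insert this bound into statement 5, using (5.1), and obtain
$$\xi_b=R_b+V_b\ge0.93R+0.7\cdot0.93R-5\beta R\ge1.58R\qquad(k-J\le b<k).$$
A second insertion gives $V_k\ge0.7\cdot1.58R-5\beta R>R$. Thus $u_k>q$, and (5.2) gives $q_k>q\ge q_*$. The induction is complete.

Folding a nonnegative vector does not decrease its norm, so $\|z_k\|^2\ge q_*-\eta$. Since $1/n\le q_*/8$,
$$H(z_k)\ge\frac{q_*}{4}=\frac1{1604\,J}\ge\frac{e^{-7/\varepsilon}}{4000\,K}.\qquad\square$$

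### 5.3 Consequences

**Corollary 5.1** *Consider [TPL] with quadratic subproblems and exact line searches.*

(a) *Let $K_l\equiv K$ and $\varepsilon\le10^{-4}$. Let $\mathcal E(\varepsilon,K)$ be the supremum of $\limsup_lH(x^{(l)})/(LD^2)$ over all dimensions, all problems satisfying (A1) and (A2), and all starting points. Then*
$$\frac{e^{-7/\varepsilon}}{8000\,K}\le\mathcal E(\varepsilon,K)\le\frac{1024\cdot2^{-1/(4000\varepsilon)}}{K}.$$

(b) *Fix any $\varepsilon\in(0,1)$. A nondecreasing sequence $\{K_l\}$ gives convergence on all problems satisfying (A1) and (A2) if and only if $K_l\to\infty$.*

**Proof** Part (a) combines Theorem 4.1, with $\gamma=\frac12$, and Theorem 5.1, where $LD^2=2$. Part (b) follows from (2.5) and from Theorem 5.1 applied with $\min\{\varepsilon,10^{-4}\}$. □

In the example $d^{\mathrm T}Sd=0$ for every $d$. For $K=1$, the line search on the subproblem therefore coincides with the line search on the variational inequality. Theorem 5.1 thus applies to both methods. It also shows that strict monotonicity, the hypothesis stated in [1], does not suffice for convergence.

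For $K=1$ and fixed $L/\mu$ and $\gamma$, Theorem 4.2(a) gives linear convergence when $\varepsilon\le c/\log(2D/\delta)$. The example has $X^*=X$, $\delta\ge1/n$ and $\log n=O(1/\varepsilon)$. Hence convergence can fail with $\varepsilon\le C/\log(2D/\delta)$, for an absolute constant $C$. The logarithmic threshold has the correct order.

## 6 Conclusions and further research

The freedom to truncate subproblems arbitrarily, established in [12] for problems with an objective function, can be lost under arbitrarily weak asymmetry. What survives is descent over exponentially many iterations. For quadratic subproblems and $K$ exact Frank-Wolfe steps on each, the worst limiting error is $e^{-\Theta(1/\varepsilon)}/K$ as $\varepsilon\to0$, uniformly in $K$.

Our constants are crude. The results identify orders of magnitude and do not give useful numerical bounds for moderate interactions. It would be of interest to find the exact constant in the exponent.

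The interactions in Section 5 are weak in the spectral norm, but they are long-range and of both signs. We do not know whether bounded truncation can fail under arbitrarily weak interactions when each link interacts with only a few others. Exact convergence at degenerate equilibria also remains to be studied, as does the effect of an additional outer line search when $K>1$.
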